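\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\V}{\mathcal{V}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{The exact convergence rate of an alternating service queue\\ with general distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recursion $W_n=\max\{0,X_n-W_{n-1}\}$ for the waiting time of a server who alternates between two stations. The $X_n$ are i.i.d., not constant, and positive with probability $p>0$. We prove that the largest total variation distance between two time-$n$ distributions lies between $\rho^n$ and $\rho^n\exp\bigl(K\sqrt{(p/\rho)\,n\log^3(2n)}\bigr)$, where $\rho$ is the norm of a Hankel operator and $K$ is an absolute constant. As a bound over all distributions, the exponent is optimal up to the constant and the logarithm. We also determine $1-\rho$ and the mixing time up to absolute constants. When $X_n$ has a density on $(0,\infty)$, we give a full asymptotic expansion of the time-dependent distribution, extending the formula of Vlasiou and Zwart for exponential preparation times.
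\end{abstract}

\section{Introduction}
A server attends two stations in strict rotation, and both stations have an unlimited supply of customers. Each customer has to be prepared for service, and a preparation begins when the server leaves the station. If customer $n$ has preparation time $B_n$ and service time $A_n$, then the time $W_n$ that the server spends waiting for this customer satisfies
\begin{equation}\label{rec}
W_n=\max\{0,X_n-W_{n-1}\},\qquad n\ge1,
\end{equation}
with $X_n=B_n-A_{n-1}$. We take the $X_n$ to be independent copies of a real random variable $X$, independent of $W_0\ge0$. The only standing assumptions are that $p=\p[X>0]$ is positive and that $X$ is not almost surely constant. We measure the time-dependent behaviour by
\[
d(n)=\sup_{w,w'\ge0}\ \sup_{J\text{ Borel}}\ \bigl|\p[W_n\in J\mid W_0=w]-\p[W_n\in J\mid W_0=w']\bigr|.
\]

Vlasiou and Zwart \cite[Theorem 3]{VZ} computed the distribution of $W_n$ for exponential preparation times. Their formula shows that it approaches its limit at the exact geometric rate $p/2$. For Erlang preparation times they expressed the distribution through powers of a finite matrix \cite[Theorem 6]{VZ}. Boxma, L\"opker, Mandjes and Palmowski \cite[Theorem 5]{BLMP} later obtained its transform at a geometric time when the preparation times have a rational Laplace--Stieltjes transform. For general distributions, the best rate that we know of in the literature is the coupling bound $p^n$ of Vlasiou \cite{V}, which also underlies the covariance bound in \cite[Theorem 2]{VZ}.

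Until its first zero, $\{W_n\}$ is an autoregressive chain with coefficient $-1$. For such chains, Aurzada, Mukherjee and Zeitouni \cite[Theorem 2.1]{AMZ} showed that the probability of staying positive for $n$ steps is $\lambda^{n+o(n)}$, where $\lambda$ is the largest eigenvalue of a compact operator. They assume that $X$ has a density and that the initial distribution has full support, and the $o(n)$ term is not quantified.

Our main result, Theorem~\ref{t:main}, gives the exact rate for every distribution, with an error bound at every finite time. Let
\begin{equation}\label{rho}
\rho=\sup\Bigl\{\e\Bigl[\int_0^{X^+}g(x)g(X-x)\,dx\Bigr]:\ g\ge0,\ \int_0^\infty g(x)^2dx=1\Bigr\}.
\end{equation}
Then, with an absolute constant $K$,
\[
\rho^n\le d(n)\le\rho^n\exp\Bigl(K\sqrt{(p/\rho)\,n\log^3(2n)}\Bigr),\qquad n\ge1.
\]
The distribution of $X$ may be discrete, singular or heavy-tailed. We show by example that a bound in terms of $n$ and $p/\rho$ cannot have an exponent of smaller order than $\sqrt{(p/\rho)n}$, in the range $2\le p/\rho\le n$. The same rate $\rho$ governs the cycle length when $X$ has no positive atoms, and the stationary covariance function when $X^+$ has finite variance.

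Although $\rho$ is defined by a variational problem, Theorem~\ref{t:delta} shows that both $1-\rho$ and the reciprocal of the mixing time are within absolute constant factors of
\begin{equation}\label{delta}
\delta=\inf_{z>0}\e\bigl[\min\{1,(X/z-1)^2\}\bigr].
\end{equation}
The gain over the coupling bound can be large. For constant preparation times $b$ and standard exponential service times, $1-p=e^{-b}$, whereas $1-\rho\sim\pi^2/(2b^2)$ as $b\to\infty$. Lindley's recursion $W_n=\max\{0,X_n+W_{n-1}\}$ behaves quite differently: there $d(n)=1$ for all $n$, because a large initial value is remembered for a long time.

The number $\rho$ is the norm of an operator on $L^2$. This operator need not be compact, and an $L^2$ estimate controls only one length scale at a time, while there is no bound on the number of scales that contribute to $d(n)$. We sum over the scales by comparing the distribution of $X$ with a finite random sample. Here we use the theorem of Park and Pham on thresholds \cite{PP} and a version of a lemma of Goemans on signed sums (see \cite{GGJ,R}).

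Section~\ref{s:general} introduces the operator and proves the bounds in terms of $\delta$. Section~\ref{s:rate} contains the main theorem and its consequences. In Section~\ref{s:density} we assume that $X$ has a density on $(0,\infty)$ and expand the time-dependent distribution in eigenfunctions.

\section{General properties}\label{s:general}
We write $\langle\cdot,\cdot\rangle$ for the integral of a product over $(0,\infty)$. The symbol $\|\cdot\|$ denotes the norm of a function or an operator on $L^2(0,\infty)$, and $\|\cdot\|_\infty$ is the essential supremum.

\subsection{An integral operator}
For a finite measure $\nu$ on $(0,\infty)$, define the Hankel operator
\[
(H_\nu g)(x)=\int_{(x,\infty)}g(y-x)\,\nu(dy).
\]
It is a mixture of the reflections $g\mapsto g(y-\cdot)\one_{(0,y)}$. Hence it preserves positivity, it is self-adjoint, and its norm is at most the mass of $\nu$. Moreover, $\langle H_\nu g,g\rangle=\int(g*g)\,d\nu$. Let $F$ be the restriction of the distribution of $X$ to $(0,\infty)$, and put $H=H_F$. Then \eqref{rho} says that $\rho=\|H\|$, and $0<\rho\le p$.

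As in \cite[Section 2.1]{VZ}, conditioning on $X_n$ shows that the tails $G_n(x)=\p[W_n>x]$ satisfy
\begin{equation}\label{tails}
G_n=H(1-G_{n-1}).
\end{equation}
This holds almost everywhere, and for every $x\ge0$ if $F$ has a density.

To describe the powers of $H_\nu$, call a finite sequence $\y=(y_1,\dots,y_m)$ a \emph{word}, and put $S_0=0$ and $S_k=\sum_{i\le k}(-1)^{i-1}y_i$. The \emph{path} of $\y$ from $x$ is given by
\[
x_0=x,\qquad x_k=y_k-x_{k-1}=(-1)^k(x-S_k).
\]
The starting points for which $x_0,\dots,x_m$ are all positive form the open, possibly empty, interval
\[
I(\y)=\Bigl(\max_{k\text{ even}}S_k,\ \min_{k\text{ odd}}S_k\Bigr).
\]
For the empty word this is $(0,\infty)$. If $I(\y)\ne\emptyset$, then all letters $y_k=x_{k-1}+x_k$ are positive. By induction, for $x>0$,
\begin{equation}\label{powers}
(H_\nu^mg)(x)=\int\one\{x\in I(\y)\}\,g(x_m)\,\nu^{\otimes m}(d\y).
\end{equation}
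Let $I_n=I(X_1,\dots,X_n)$ and $a_n=\p[I_n\ne\emptyset]$. Then $(H^n1)(x)=\p[x\in I_n]$, the sequence $a_n$ is non-increasing, and $a_n\le p^n$.

\begin{lemma}\label{l:sandwich}
For all $n\ge1$ we have $\rho^n\le\|H^n1\|_\infty\le d(n)\le a_n$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality in \eqref{powers} gives $(H^ng)^2\le H^n1\cdot H^n(g^2)$. Integrating and using symmetry, we get $\|H^ng\|\le\|H^n1\|_\infty\|g\|$. The first inequality follows, since $\|H^n\|=\rho^n$ by self-adjointness.

By \eqref{tails}, the tails of $W_n$ for $W_0=w$ and for $W_0=0$ differ by $(-H)^n\one_{(0,w)}$. Letting $w\to\infty$ gives the second inequality.

Finally, regard $W_n=W_n(w)$ as a function of the initial value. It is continuous and piecewise linear, with slope $(-1)^n$ on $I_n$. If $w>0$ is neither in $I_n$ nor one of the $S_k$, then the first non-positive term of the path from $w$ is strictly negative, so $W_n$ is constant near $w$. Thus
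\begin{equation}\label{slope}
W_n(w)-W_n(0)=(-1)^n\int_0^w\one\{x\in I_n\}\,dx.
\end{equation}
In particular, $W_n$ does not depend on $w$ when $I_n=\emptyset$, which gives $d(n)\le a_n$.
\end{proof}

\subsection{The mixing time}
Note that $0<\delta\le1$. Indeed, if $\delta=0$, then $X/z_j\to1$ in probability for some sequence $z_j>0$, and this forces $X_1=X_2$ almost surely.

\begin{theorem}\label{t:delta}
With $\delta$ as in \eqref{delta},
\[
\frac{\delta}{16}\le1-\rho\le\frac{\pi^2}{2}\,\delta\qquad\text{and}\qquad d(n)\le3e^{-\delta n/32},\quad n\ge1.
\]
Consequently, the mixing time $\tau=\min\{n\ge1:d(n)\le1/2\}$ satisfies $1/(10\delta)\le\tau\le60/\delta$.
\end{theorem}

\begin{proof}
Let $g(x)=\sqrt{2/z}\,\sin(\pi x/z)$ on $(0,z)$ and $g=0$ elsewhere. This function is symmetric about $z/2$, with $\|g\|=1$ and $\|g'\|=\pi/z$. Therefore
\[
1-(g*g)(y)=\frac12\int_{\mathbb R}\bigl(g(x)-g(x+z-y)\bigr)^2dx\le\frac{\pi^2}{2}(y/z-1)^2 .
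\]
The left-hand side is also at most $1$. Taking expectations gives $1-\rho\le\pi^2\delta/2$.

For the remaining bounds, let $z$ be a median of $X$. If $z\le0$, then $p\le1/2$, and they follow from $\rho\le p$ and $d(n)\le p^n$. Otherwise we rescale so that $z=1$. Put $D=|X_2-X_1|$. Since $1$ is a median, $\p[D\ge t]\ge\frac12\p[|X-1|\ge t]$ for $t>0$, and so $\e[\min\{1,D^2\}]\ge\delta/2$. Define
\[
h(x)=1-\tfrac14\min\{1,(x-1)^2\}\quad\text{for }x>0,\qquad h(x)=0\quad\text{for }x\le0 .
\]
If $x\ge1$, then $(H^2h)(x)\le\p[X>1]\le\frac12\le h(x)-\frac14$. If $0<x<1$, then the symmetry of $X_2-X_1$ gives
\[
(H^2h)(x)\le\e[h(x+X_2-X_1)]=\e\Bigl[\frac{h(x+D)+h(x-D)}2\Bigr].
\]
The last fraction equals $h(x)-D^2/4$ when $D<x$, and it is at most $\frac12\le h(x)-\frac14$ when $D\ge x$. Hence $H^2h\le h-\delta/8\le(1-\delta/8)h$ on $(0,\infty)$. As $\frac34\le h\le1$ there, we obtain
\begin{equation}\label{lyap}
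\sup_{x>0}\p[x\in I_{2k}]\le\tfrac43(1-\delta/8)^k.
\end{equation}
Lemma~\ref{l:sandwich} now yields $\rho^2\le1-\delta/8$, so that $1-\rho\ge\delta/16$.

If $I_{4k}\ne\emptyset$, then the i.i.d.\ intervals $I(X_{2k},\dots,X_1)$ and $I(X_{2k+1},\dots,X_{4k})$ have the point $x_{2k}$ in common. One of them then contains all points immediately to the right of the left endpoint of the other. Conditioning on the other interval and using Fatou's lemma, we see that $a_{4k}$ is at most twice the supremum in \eqref{lyap}. Thus
\[
d(n)\le\tfrac83(1-\delta/8)^{\lfloor n/4\rfloor}\le3e^{-\delta n/32}.
\]
This gives the upper bound on $\tau$. The lower bound follows from $\frac12\ge\rho^\tau\ge1-\tau\pi^2\delta/2$.
\end{proof}

Since $d(n)\to0$, there is a unique stationary distribution, and the distribution of $W_n$ is within $d(n)$ of it in total variation. Let $W$ have this distribution. Its tail $G(x)=\p[W>x]$ satisfies
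\begin{equation}\label{stat}
G=H(1-G),\qquad G_n-G=(-H)^n(G_0-G).
\end{equation}

\section{Exact rate for general distributions}\label{s:rate}
We first treat the distribution of $W_n$, and then the cycle length and the covariance function.

\subsection{Convergence of the time-dependent distribution}

\begin{theorem}\label{t:main}
There is an absolute constant $K$ such that, for every $X$ satisfying the standing assumptions and every $n\ge1$,
\begin{equation}\label{main}
\rho^n\le d(n)\le a_n\le\rho^n\Lambda_n,\qquad\Lambda_n=\exp\Bigl(K\sqrt{(p/\rho)\,n\log^3(2n)}\Bigr).
\end{equation}
In particular, $d(n)^{1/n}\to\rho$. Conversely, whenever $2\le\beta\le n$, there is a distribution with $p=1/2$ and $p/\rho\le\beta$ for which
\begin{equation}\label{sharp}
d(n)\ge2^{\sqrt{\beta n}/2-5}\rho^n .
\end{equation}
\end{theorem}

The proof rests on four lemmas. Let $\nu$ be a finite measure on $(0,\infty)$ without atoms. The \emph{weight} of a set of words is its measure under $\sum_{m\ge0}\nu^{\otimes m}$. Words for which two of the sums $S_k$ coincide have weight zero.

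Call a word \emph{positive} if its path from $0$ has $x_1,\dots,x_m>0$. In that case $I(\y)=(0,s)$, and we call $s=\min_{k\text{ odd}}S_k$ the \emph{width} of the word. The empty word is positive and has infinite width. A \emph{block} is a positive word of odd length $m$ such that $S_m<S_k$ for all odd $k<m$. A block of width $s$ has $x_m=s-x_0$, so it acts like the single letter $s$.

Among words of length $m$, let $a_m(\nu)$, $b_m(\nu)$ and $v_m(\nu)$ be the weights of those with $I(\y)\ne\emptyset$, of the positive words, and of the blocks, respectively. The first lemma is a ladder decomposition, in the tradition of Spitzer \cite{S}. Related factorisations for autoregressive chains appear in \cite{ABRS}.

\begin{lemma}\label{l:blocks}
Let $\nu$ be finite and have no atoms.
\begin{enumerate}
\item[(i)] We have $a_n(\nu)\le\sum_{k=0}^nb_k(\nu)b_{n-k}(\nu)$.
\item[(ii)] We have $\sum_{k=0}^nb_k(\nu)\le\exp\bigl(\sum_{m=1}^nv_m(\nu)\bigr)$.
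\item[(iii)] If $\|H_\nu\|<1$ and $u>0$, then the blocks with width in $[u,2u)$, of all lengths together, have weight at most $\log\bigl(\sqrt2/(1-\|H_\nu\|)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a word with distinct sums and $I(\y)\ne\emptyset$, and let $k$ maximise $S_k$ among the even indices. The path from $S_k$ vanishes at time $k$ and is positive at all other times. Hence $(y_k,\dots,y_1)$ and $(y_{k+1},\dots,y_n)$ are both positive, which proves (i).

Next take a non-empty positive word with distinct sums, and let its width be $s=S_k$, with $k$ odd. Its first $k$ letters form a block. The remaining word has alternating sums $s-S_{k+j}$. These are negative for even $j\ge2$ and larger than $s$ for odd $j$, so the remaining word is positive and has width larger than $s$. Conversely, a block of width $s$ followed by a positive word of larger width is a positive word, whose width $s$ is attained only at the end of the block. By induction, and up to weight zero, concatenation is a bijection from sequences of blocks with strictly increasing widths to positive words.

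Blocks of any one fixed width have weight zero. Therefore, if a set of blocks has weight $v$, then the positive words composed of blocks from this set have weight $\sum_{j\ge0}v^j/j!=e^v$. Taking all blocks of length at most $n$ proves (ii).

For (iii), take the blocks with width in $[u,2u)$. A positive word composed of them has $(0,u)\subseteq I(\y)$, and its path from any $x\in(0,u)$ ends in $(0,2u)$. By \eqref{powers},
\[
ue^v\le\sum_{m\ge0}\langle\one_{(0,u)},H_\nu^m\one_{(0,2u)}\rangle\le\frac{\sqrt2\,u}{1-\|H_\nu\|}.\qedhere
\]
\end{proof}

Part (iii) bounds the contribution of one dyadic scale. The next lemma shows that a finite set of letters can produce only few scales. It is a version of Goemans' lemma \cite{GGJ,R}, and we include a proof. For fixed $n$, call an integer $k$ a \emph{scale} of a finite set $Z\subset\mathbb R$ if some sum $\pm z_1\pm\dots\pm z_m$, with $m\le n$ and $z_i\in Z$ not necessarily distinct, lies in $[2^{k-1},2^{k+2})$.

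\begin{lemma}\label{l:scales}
A set of $M$ real numbers has at most $8M\log_2(11n)$ scales.
\end{lemma}

\begin{proof}
Let $M\ge1$, and suppose that $r$ scales are congruent modulo $4$. Choose a signed sum for each of them. In increasing order, each sum is more than twice the previous one, so the $2^r$ subsets of these sums have distinct totals. Each total is an integer combination of the $M$ numbers, with a coefficient vector of $\ell^1$-norm at most $rn$. Hence
\[
2^r\le2^M\binom{rn+M}{M}\le\bigl(2e(1+rn/M)\bigr)^M.
\]
With $t=r/M$, we get $2^t\le2en(1+t)\le4en\,2^{t/2}$. Thus $r\le2M\log_2(11n)$, and it remains to add up the four residue classes.
\end{proof}

We use the theorem of Park and Pham \cite[Theorem 1.1]{PP} in the following form. There is an absolute constant $K_0$ with this property. Let $\mathcal E$ be a non-empty family of non-empty subsets of a finite set $\Omega$, each with at most $n$ elements, and let $0<K_0q\log(2n)\le1$. Call a family $\mathcal T$ a \emph{cover} if each member of $\mathcal E$ contains a member of $\mathcal T$. Let $Y$ contain each point of $\Omega$ independently with probability $K_0q\log(2n)$. If every cover satisfies $\sum_{T\in\mathcal T}q^{|T|}>1/2$, then $Y$ contains a member of $\mathcal E$ with probability at least $1/2$.

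The following consequence is a form of the spread lemma of Frankston, Kahn, Narayanan and Park \cite{FKNP} for measures of small total mass.

\begin{lemma}\label{l:spread}
Let $\Omega$, $n$, $q$ and $Y$ be as above. Give each non-empty $E\subseteq\Omega$ with $|E|\le n$ a mass $\omega(E)\ge0$, and suppose that
\begin{equation}\label{spread}
\sum_{E\supseteq T}\omega(E)\le q^{|T|}\qquad\text{for all }T\subseteq\Omega.
\end{equation}
Then $Y$ contains a set of positive mass with probability at least $\frac14\sum_E\omega(E)$.
\end{lemma}

\begin{proof}
Let $\sigma=\sum_E\omega(E)$. Taking $T=\emptyset$ shows that $\sigma\le1$, and we may assume that $\sigma>0$. Form the union of $\lceil1/\sigma\rceil\le2/\sigma$ disjoint copies of $(\Omega,\omega)$. It still satisfies \eqref{spread}, and its total mass is at least $1$. So every cover of its sets of positive mass has $\sum_Tq^{|T|}\ge1$. By the theorem just quoted, with probability at least $1/2$ the random subset contains a set of positive mass in one of the copies. A union bound completes the proof.
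\end{proof}

We can now sum over all scales. This is the main step.

\begin{lemma}\label{l:key}
There is an absolute constant $K_1$ such that the following holds. If $\nu$ has no atoms, has bounded support and mass at most $\beta$, and $\|H_\nu\|\le1$, then
\[
\sum_{m=1}^nv_m(\nu)\le K_1\beta\,n\log^3(2n),\qquad n\ge1.
\]
\end{lemma}

\begin{proof}
Suppose that $\nu$ is carried by $(0,L)$. Fix $n$ and a finite set $\mathcal K$ of integers. Choose an integer $N$ so large that $nL/N\le2^{k-1}$ for all $k\in\mathcal K$, and that $q=e\beta n/N$ satisfies $K_0q\log(2n)\le1$. Partition $(0,L)$ into at most $2N$ intervals, called cells, each of length at most $L/N$ and of $\nu$-mass at most $\beta/N$. Let $\Omega$ consist of one point from each cell. We identify the cells with these points.

For $k\in\mathcal K$, let $\mathcal B_k$ be the set of blocks of length at most $n$ with width in $[2^k,2^{k+1})$. For $E\subseteq\Omega$, take the weight of the blocks in $\mathcal B_k$ whose letters occupy exactly the cells in $E$, and divide it by $e\log(3n)$. Call the result $\omega_k(E)$.

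We claim that $\omega_k$ satisfies \eqref{spread}. Let $T$ consist of $j\ge0$ cells, and let $\nu_T$ be the restriction of $\nu$ to their union. Put
\[
t=\frac{N}{\beta n},\qquad\nu'=e^{-(j+1)/n}(\nu+t\nu_T).
\]
The measure $t\nu_T$ has mass at most $j/n$, so
\[
\|H_{\nu'}\|\le e^{-(j+1)/n}(1+j/n)\le e^{-1/n}\le1-\frac1{2n}.
\]
By Lemma~\ref{l:blocks}(iii), the $\nu'$-weight of $\mathcal B_k$ is at most $\log(3n)$. On words of length at most $n$ that have a letter in every cell of $T$, the density of $\nu'$-weight with respect to $\nu$-weight is at least $e^{-(j+1)}t^j$. It follows that
\[
\sum_{E\supseteq T}\omega_k(E)\le\frac{e^{j+1}t^{-j}\log(3n)}{e\log(3n)}=q^j,
\]
as claimed.

Suppose that $Y\supseteq E$ and $\omega_k(E)>0$. Then some block in $\mathcal B_k$ has all its letters in cells of $Y$. Replacing each letter by the chosen point of its cell changes the alternating sum by at most $nL/N\le2^{k-1}$. Hence $k$ is a scale of $Y$. The distribution of $Y$ does not depend on $k$, so Lemmas~\ref{l:spread} and~\ref{l:scales} give
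\[
\frac14\sum_{k\in\mathcal K}\sum_E\omega_k(E)\le\sum_{k\in\mathcal K}\p[k\text{ is a scale of }Y]\le8\,\e[|Y|]\log_2(11n).
\]
Here $\e[|Y|]\le2NK_0q\log(2n)=2eK_0\beta n\log(2n)$. Therefore the $\nu$-weight of $\bigcup_{k\in\mathcal K}\mathcal B_k$ is at most
\[
64e^2K_0\,\beta n\log(2n)\log(3n)\log_2(11n).
\]
This does not depend on $\mathcal K$, and we let $\mathcal K$ increase to $\mathbb Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:sandwich}, only the last inequality in \eqref{main} and the example remain to be proved.

\emph{The upper bound.} First let $\nu$ be as in Lemma~\ref{l:key}, and let $s>0$. That lemma gives
\[
\sum_{m=1}^ne^{-sm}v_m(\nu)=\int_0^\infty se^{-st}\sum_{m\le\min\{t,n\}}v_m(\nu)\,dt\le\frac{K_1\beta\log^3(2n)}{s}.
\]
Apply Lemma~\ref{l:blocks}(i) to $\nu$ and Lemma~\ref{l:blocks}(ii) to $e^{-s}\nu$. We find that
\[
a_n(\nu)\le e^{sn}\Bigl(\sum_{k=0}^ne^{-sk}b_k(\nu)\Bigr)^2\le\exp\Bigl(sn+\frac{2K_1\beta\log^3(2n)}{s}\Bigr).
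\]
Minimising over $s$ yields, with $K=\sqrt{8K_1}$,
\begin{equation}\label{anu}
a_n(\nu)\le\exp\Bigl(K\sqrt{\beta n\log^3(2n)}\Bigr).
\end{equation}

Now let $X$ be arbitrary. Let $U,U_1,U_2,\dots$ be uniform on $(0,1)$, independent of each other and of everything else. For $\eta>0$, let $F_\eta$ be the distribution of $X-\eta U$ restricted to $(0,1/\eta)$. It has no atoms, and its mass is at most $p$. For $g\ge0$,
\[
(H_{F_\eta}g)(x)\le\e[(Hg)(x+\eta U)],
\]
and so $\|H_{F_\eta}\|\le\rho$. Thus \eqref{anu}, with $\nu=F_\eta/\rho$ and $\beta=p/\rho$, gives $a_n(F_\eta)\le\rho^n\Lambda_n$.

The condition $I(\y)\ne\emptyset$ consists of finitely many strict linear inequalities. If it holds for $(X_i)_{i\le n}$, then for all small $\eta$ it holds for $(X_i-\eta U_i)_{i\le n}$, and these letters lie in $(0,1/\eta)$. By Fatou's lemma, $a_n\le\liminf_{\eta\downarrow0}a_n(F_\eta)\le\rho^n\Lambda_n$.

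\emph{The example.} If $g\ge0$ and $\|g\|=1$, then $(g*g)(y)\le2\|g\one_{(y/2,y)}\|$. By the Cauchy--Schwarz inequality, any measure $\nu$ of mass at most $1$ therefore satisfies
\begin{equation}\label{diffuse}
\|H_\nu\|\le2\sup_{x>0}\sqrt{\nu((x,2x))}.
\end{equation}
Put $\kappa=1/(2\beta)$. Let $X$ equal $1$ with probability $\kappa$, equal $e^{-L(1+U)}$ with probability $(\beta-1)\kappa$, and equal $-1$ with probability $1/2$. We call the values of the second kind small. Applying \eqref{diffuse} to their distribution gives $\kappa\le\rho\le\kappa+2/\sqrt L$. Hence $p/\rho\le\beta$, and we can fix $L$ so that $\rho^n\le2\kappa^n$.

If $\sqrt{\beta n}\le10$, then \eqref{sharp} follows from $d(n)\ge\rho^n$. Otherwise, let $k$ be the largest integer such that $k\le\sqrt{\beta n}/4$ and $n-k$ is even. Then $1\le k\le n$. Consider the words made of $k$ small letters in increasing order, interlaced in any way with $(n-k)/2$ pairs $(1,1)$. A pair returns each point of $(0,1)$ to itself, and a small letter $y$ maps $(0,y)$ onto itself. So every such word has $(0,e^{-2L})\subseteq I(\y)$. By Lemma~\ref{l:sandwich},
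\[
d(n)\ge\binom{(n+k)/2}{k}\frac{(\beta-1)^k}{k!}\,\kappa^n\ge\Bigl(\frac{\beta n}{4k^2}\Bigr)^k\kappa^n\ge\frac{4^k}{2}\rho^n.
\]
Since $k>\sqrt{\beta n}/4-2$, this proves \eqref{sharp}.
\end{proof}

The rate $\rho$ is attained already by the distribution function of the process started at zero.

\begin{corollary}
If $W_0=0$, then for all $n\ge1$,
\[
\tfrac12\rho^{n+1}\le\sup_{x\ge0}\bigl|\p[W_n\le x]-\p[W\le x]\bigr|\le\rho^n\Lambda_n.
\]
\end{corollary}

\begin{proof}
The supremum is at most $d(n)$, and by \eqref{stat} it is at least $\|H^nG\|_\infty$. Since $H1=G+HG$, Lemma~\ref{l:sandwich} gives $\rho^{n+1}\le\|H^{n+1}1\|_\infty\le2\|H^nG\|_\infty$.
\end{proof}

\subsection{The cycle length}
Let $C=\inf\{n\ge1:W_n=0\}$ for the process with $W_0=0$. Then $\p[C>n]=b_n(F)$, which we abbreviate to $b_n$.

\begin{corollary}
If $X$ has no atoms in $(0,\infty)$, then for all $n\ge1$,
\[
\frac{\rho^n}{2(n+1)\Lambda_n^2}\le\p[C>n]\le\rho^n\Lambda_n.
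\]
\end{corollary}

\begin{proof}
The upper bound holds because $b_n\le a_n$. If a word of length $n+i$ is positive, then so is the word of its first $n$ letters, and the interval of its last $i$ letters contains $x_n$. Thus $b_{n+i}\le b_na_i$. By Lemma~\ref{l:blocks}(i) and Theorem~\ref{t:main},
\[
\rho^{2n}\le a_{2n}\le2\sum_{i=0}^nb_{n+i}b_{n-i}\le2b_n\sum_{i=0}^na_ia_{n-i}\le2(n+1)b_n\rho^n\Lambda_n^2.\qedhere
\]
\end{proof}

The lower bound can fail in the presence of atoms. If $X$ takes the values $\pm1$, then $\rho=p$ but $C\le2$.

\subsection{The stationary covariance}
Let $\{W_n\}$ be stationary and put $c(k)=\cov[W_0,W_k]$. Theorems 1 and 2 of \cite{VZ} show that $c(k)$ alternates in sign and is $O(p^k)$. We identify its exact rate of decay.

\begin{corollary}
If $\e[(X^+)^2]<\infty$, then $|c(k)|^{1/k}\to\rho$, and for all $k\ge1$,
\[
0<(-1)^kc(k)\le\var[W]\,\rho^k\Lambda_k.
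\]
\end{corollary}

\begin{proof}
The variance of $W$ is finite, since $W_1\le X_1^+$. Let $\gamma(x)=\cov[W,\one\{W>x\}]$. This function is non-negative, its integral is $\var[W]$, and it is positive wherever $0<G(x)<1$. By \eqref{slope},
\[
(-1)^kc(k)=\langle\gamma,H^k1\rangle.
\]
This gives the upper bound. It also shows that $|c(k)|$ is non-increasing, because $H1\le1$.

We have $\p[W=0]>0$, for otherwise $W_0\in I_n$ almost surely for every $n$, whereas $a_n\to0$. Also $G(x)\ge\p[W=0]\,\p[X>x]$. So $\gamma>0$ on $(0,x^*)$, where $x^*\le\infty$ is the right endpoint of the support of $X$.

Only the values of $g$ on $(0,x^*)$ matter in the expectation in \eqref{rho}. Given $0<r<\rho$, truncation therefore yields a function $g$ and a constant $M$ with $\|g\|=1$, $\langle g,Hg\rangle\ge r$ and $0\le g\le M\min\{1,\gamma\}$. For even $k$, the spectral theorem and Jensen's inequality give
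\[
M^2c(k)\ge\langle g,H^kg\rangle\ge r^k.
\]
Odd values of $k$ are covered by the monotonicity of $|c(k)|$.
\end{proof}

\section{Spectral solution for distributions with a density}\label{s:density}
In this section $F$ has a density $f$, as is the case when the preparation and service times are independent and one of them has a density. Then $(Hg)(x)=\int_0^\infty f(x+y)g(y)\,dy$. For a fixed distribution of this kind, the classical theory of compact operators gives more precise asymptotics. Compactness is also the tool by which the leading eigenvalue is obtained in \cite{AMZ}.

\subsection{Expansion of the time-dependent distribution}
Let $\V$ be the Banach space of functions $g(x)=\zeta((x,\infty))$, $x\ge0$, where $\zeta$ is a complex measure on $(0,\infty)$. The norm $\|g\|_\V$ is the total variation of $\zeta$. We have $g=\int\one_{[0,w)}\,\zeta(dw)$ and
\[
(H\one_{[0,w)})(x)=\int_x^\infty\bigl(f(u)-f(u+w)\bigr)\,du.
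\]
So $H$ maps $\V$ to continuous functions in $\V$, with norm at most $2\int|f|$. Its norms on $L^1$ and $L^2$ are at most $\int|f|$. The same bounds hold for signed kernels.

Linear combinations of the functions $e^{-kx}$, $k\ge1$, are dense in $L^1$. Hence $H=H'+R$, where $H'$ has finite rank and maps into the span of these exponentials, and $R$ has arbitrarily small norm on each of $\V$, $L^1$ and $L^2$. Thus $H$ is compact on $\V$ and on $L^2$. Suppose that $Hg=\lambda g$ in one of these two spaces, with $\lambda\ne0$. If the norms of $R$ are smaller than $|\lambda|$, then $g=\sum_{i\ge0}\lambda^{-i-1}R^iH'g$, and this series converges in all three spaces. Consequently, the eigenfunctions for non-zero eigenvalues are the same in $\V$ and in $L^2$, and they are continuous and integrable.

Let $\lambda_1,\lambda_2,\dots$ be the non-zero eigenvalues, listed with multiplicity and by decreasing absolute value. They are real, and $|\lambda_j|\le\rho<1$. Choose real orthonormal eigenfunctions $\phi_j$, and put
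\[
m_j=\int_0^\infty\phi_j(x)\,dx,\qquad\psi_j(w)=\int_0^w\phi_j(x)\,dx-\frac{\lambda_jm_j}{1+\lambda_j}.
\]

\begin{theorem}\label{t:density}
Suppose that $X$ has a density $f$ on $(0,\infty)$.
\begin{enumerate}
\item[(i)] For every $\theta>0$ and all $w,x\ge0$,
\begin{equation}\label{expansion}
\p[W_n>x\mid W_0=w]=\p[W>x]+\sum_{|\lambda_j|\ge\theta}(-\lambda_j)^n\psi_j(w)\phi_j(x)+r_{n,w}(x),
\end{equation}
where $\sup_w\|r_{n,w}\|_\V=O(\theta^n)$. The implied constant depends on $f$ and $\theta$.
\item[(ii)] We have $\lambda_1=\rho>|\lambda_j|$ for $j\ge2$, and $\psi_1$ has exactly one zero.
\item[(iii)] Suppose also that $f\in L^2$ and $\e[X^+]<\infty$. Then, for $n\ge1$, \eqref{expansion} holds with the sum over all $j$ and without remainder, and the series converges uniformly in $x$. Moreover, $G=\sum_j\lambda_jm_j(1+\lambda_j)^{-1}\phi_j$ in $L^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
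(i) The map $\Pi g=\sum_{|\lambda_j|\ge\theta}\langle g,\phi_j\rangle\phi_j$ is a bounded projection on $\V$, and it commutes with $H$ by Fubini's theorem. On the kernel of $\Pi$, the compact operator $H$ has no eigenvalue of modulus at least $\theta$, so its spectral radius there is less than $\theta$. Hence $H^n-H^n\Pi$ has norm $O(\theta^n)$ on $\V$. We apply this in \eqref{stat} to $G_0-G=\one_{[0,w)}-G$, which has norm at most $2$. The equation $G=H(1-G)$ gives $\langle G,\phi_j\rangle=\lambda_jm_j/(1+\lambda_j)$. Therefore $\langle G_0-G,\phi_j\rangle=\psi_j(w)$, and \eqref{expansion} follows.

(ii) Let $\phi$ be a real unit eigenfunction with eigenvalue $\pm\rho$. Then $\langle H|\phi|,|\phi|\rangle\ge\rho$, so $H|\phi|=\rho|\phi|$. It follows that
\[
\rho^2|\phi(x)|\ge\int_0^\infty\Bigl(\int_0^\infty\min\{1,f(x+u)\}f(y+u)\,du\Bigr)|\phi(y)|\,dy.
\]
For $0<x<x^*$, the inner integral is continuous in $y$ and positive at $y=x$. The zero set of $\phi$ is therefore both open and closed in $(0,x^*)$. As $\phi$ vanishes beyond $x^*$, it has no zero in $(0,x^*)$ and is of constant sign there. So its eigenvalue is $\rho$, and no two such eigenfunctions are orthogonal. Take $\phi_1\ge0$. Then $\psi_1$ increases strictly on $[0,x^*)$ from $-\rho m_1/(1+\rho)$ to $m_1/(1+\rho)$, and it is constant afterwards.

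(iii) Now $G\le H1=\p[X>\cdot\,]\in L^2$. So $G_0-G\in L^2$, and by \eqref{stat} the full series converges to $G_n-G$ in $L^2$. Since $\lambda_j\phi_j(x)=\langle f(x+\cdot),\phi_j\rangle$, Bessel's inequality gives $\sum_j\lambda_j^2\phi_j(x)^2\le\|f\|^2$, and also $\sum_j\psi_j(w)^2<\infty$. By the Cauchy--Schwarz inequality the series converges uniformly, and the identity holds for every $x$ by continuity. Finally, $G$ is the $L^2$ limit of $H(\one_{[0,w)}-G)$ as $w\to\infty$. It thus lies in the closed span of the $\phi_j$, and its coefficients were found in (i).
\end{proof}

\subsection{Exponential and constant preparation times}
Let the preparation times be exponential with rate $\mu$ and independent of the service times, and let $\alpha$ be the Laplace--Stieltjes transform of the latter. Then $p=\alpha(\mu)$ and $f(x)=p\mu e^{-\mu x}$. The operator $H$ has rank one, with $\rho=p/2$ and $\phi_1(x)=\sqrt{2\mu}\,e^{-\mu x}$. For $n\ge1$, Theorem~\ref{t:density}(iii) becomes
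\[
\p[W_n>x\mid W_0=w]=e^{-\mu x}\Bigl[\frac{2p}{2+p}+2\Bigl(-\frac p2\Bigr)^n\Bigl(\frac2{2+p}-e^{-\mu w}\Bigr)\Bigr].
\]
This is \cite[Theorem 3]{VZ}, with the time index shifted by one. For Erlang preparation times with $N$ phases, $f$ is $e^{-\mu x}$ times a polynomial of degree $N-1$, so the series has at most $N$ terms.

For a case without a rational transform, let the preparation times equal a constant $b>0$, and let the service times be exponential with mean $1$. Then $f(x)=e^{x-b}$ on $(0,b)$. Let $\xi_j>0$ solve $b\xi_j+\arctan\xi_j=j\pi$, $j\ge1$. The functions $\sin(\xi_j(b-x))$ are the eigenfunctions of the Sturm--Liouville problem $\phi''=-\xi^2\phi$, $\phi'(0)=\phi(0)$, $\phi(b)=0$, and so they are complete in $L^2(0,b)$. Direct integration gives
\[
\int_0^{b-x}e^{x+y-b}\sin(\xi_j(b-y))\,dy=\frac{\sin(\xi_jx)+\xi_j\cos(\xi_jx)}{1+\xi_j^2}=\frac{(-1)^{j-1}}{\sqrt{1+\xi_j^2}}\,\sin(\xi_j(b-x)).
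\]
Hence $\lambda_j=(-1)^{j-1}(1+\xi_j^2)^{-1/2}=-\cos(b\xi_j)$, and the squared norm of the $j$-th sine is $(b+\lambda_j^2)/2$. For $n\ge1$ and $0\le x,w\le b$, Theorem~\ref{t:density}(iii) yields
\[
\p[W_n>x\mid W_0=w]=\sum_{j=1}^\infty\frac{2\sin(\xi_j(b-x))}{\xi_j(b+\lambda_j^2)}\Bigl[\lambda_j+(-\lambda_j)^n\cos(\xi_j(b-w))\Bigr].
\]
The terms are $O(j^{-2})$, so this series converges uniformly.

\begin{remark}
In the last example, $\xi_1\sim\pi/b$ and $1-\rho\sim\pi^2/(2b^2)$ as $b\to\infty$. Taking $z=b-1$ in \eqref{delta} gives $\delta\le(b-1)^{-2}$. The constant $\pi^2/2$ in Theorem~\ref{t:delta} is therefore best possible.
\end{remark}

\begin{remark}
The distribution in \eqref{sharp} depends on $n$, so that example concerns bounds which hold uniformly over distributions. For a fixed distribution with a density, Theorem~\ref{t:density} gives $d(n)=O(\rho^n)$. We do not know whether the logarithm in \eqref{main} can be removed.
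\end{remark}

\begin{thebibliography}{99}
\bibitem{ABRS} G.~Alsmeyer, A.~Bostan, K.~Raschel and T.~Simon. Persistence for a class of order-one autoregressive processes and Mallows--Riordan polynomials. \emph{Adv. Appl. Math.} 150 (2023), 102555.

\bibitem{AMZ} F.~Aurzada, S.~Mukherjee and O.~Zeitouni. Persistence exponents in Markov chains. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.} 57 (2021), 1411--1441. arXiv:1703.06447.

\bibitem{BLMP} O.~Boxma, A.~L\"opker, M.~Mandjes and Z.~Palmowski. A multiplicative version of the Lindley recursion. \emph{Queueing Syst.} 98 (2021), 225--245. arXiv:2003.00936.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194 (2021), 475--495.

\bibitem{GGJ} M.~X. Goemans, S.~Gupta and P.~Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In \emph{Integer Programming and Combinatorial Optimization (IPCO 2017)}, Springer, 2017.

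\bibitem{PP} J.~Park and H.~T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.} 37 (2024), 235--243. arXiv:2203.17207.

\bibitem{R} T.~Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}, Vol.~1, Kluwer, 1998.

\bibitem{S} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.

\bibitem{V} M.~Vlasiou. A non-increasing Lindley-type equation. \emph{Queueing Syst.} 56 (2007), 41--52.

\bibitem{VZ} M.~Vlasiou and B.~Zwart. Time-dependent behaviour of an alternating service queue. \emph{Stoch. Models} 23 (2007), 235--263.
\end{thebibliography}

\end{document}
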